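# The Cost of Irregular Spatial Sampling: Near-Minimax Joint Densities and Kriging Without Smoothing Over Lags

Claude

*Autonomous unpublished manuscript*

When a stationary random field is observed at irregular sites, no configuration of sites occurs twice, and joint densities are usually estimated by smoothing over lags. We show that stationarity can replace this smoothing. Consider a bounded field on $\mathbb R^d$ with summable $\alpha$-mixing coefficients. Its $k$-point density has smoothness $\beta$ in the values, but in the locations it need only be continuous at a scale polynomially small in the sample size $N$. Sites are placed uniformly at random within unit cells, with an arbitrary number, at least $k$, in each occupied cell. For every such allocation we determine, up to a factor $\log^4N$, the minimax $L^1$ risk for the density and the minimax regret of indicator kriging, both integrated over separated configurations in a unit cube. The lower bounds hold however the sites are placed within the cells, and the exponents do not involve $d$. Up to logarithms, the density rate is $N^{-\beta/(4\beta+k)}$ for a purely expanding domain and $N^{-\beta/(3\beta+k)}$ for the best design with equal cell counts. When the counts follow Zipf's law it is $N^{-\beta/(2\beta+k)}$, the rate for $N$ independent replicates of a single configuration. The estimators are not claimed to be computationally efficient.

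KEY WORDS: Domain-expanding infill asymptotics; Higher-order autocorrelation; Indicator kriging; Irregularly positioned spatial data; Minimax rate; Sampling design.

## 1. INTRODUCTION

Nonparametric analysis of a stationary process relies on repetition. On a grid each local pattern of $k$ sites recurs about $N$ times, and a joint density of smoothness $\beta$ can be estimated at the classical rate $N^{-\beta/(2\beta+k)}$. At irregular sites no pattern recurs. Lu et al. (2007) singled this out as an obstacle to nonlinear spatial modeling.

The usual remedy is to pool patterns that are nearly alike. Hall and Patil (1994) did so for covariances. Lu and Tjøstheim (2014) did so for bivariate densities, under a framework of domain-expanding infill (DEI) asymptotics, and named nonparametric interpolation as a goal. Interpolation from several neighbors, however, requires $k>2$, and the shape of a pattern then has $d(k-1)$ coordinates. With $\eta$ derivatives in these coordinates and a bounded sampling intensity, the usual balance of bias and variance suggests the rate

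$$N^{-1/\{2+k/\beta+d(k-1)/\eta\}}. \tag{1.1}$$

The term $d(k-1)/\eta$ is the apparent cost of irregularity. It grows with the dimension, the number of neighbors and the roughness of the field.

The purpose of this article is to find the actual cost when the error is averaged over patterns. For the mixing fields and randomized designs of Section 3, and up to logarithms, the term $d(k-1)/\eta$ can be replaced by $2$ for every $d$, $k$ and $\eta>0$. The best amount of uniform infill reduces it to $1$. A design with a few dense cells and many sparse ones, in the proportions of Zipf's law, reduces it to $0$. These are three cases of one formula, which gives the minimax rate for arbitrary cell counts. The same formula governs nonparametric indicator kriging.

Several lines of work are related. Transitions between sparse and dense sampling are known for smooth means and covariances of functional data; see Zhang and Wang (2016), Terada and Yara (2026), and Dette and Hu (2026). Eldar et al. (2020) studied the trade-off between the number of replicates and the entries read per replicate for Toeplitz covariance matrices. Siviero, Chautru, and Clémençon (2022) bounded the excess risk of linear kriging learned on a grid. Bevilacqua and Araya (2026) showed that linear kriging is asymptotically optimal under infill for certain transformed Gaussian fields. These results concern the first two moments or a particular model, whereas ours concern non-Gaussian joint laws of any fixed order. The main reason they hold is that the set of all $k$th-order autocorrelations has a very small Gaussian width. For a fixed number of values this is closely related to a bound of Boedihardjo (2024) for random tensors. Other borrowed devices are credited where they are used.

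The results have limits. The loss is integrated over patterns, so they complement the pointwise limit theorems of Lu and Tjøstheim (2014). The least favorable fields become rougher as $N$ grows, and faster rates may be possible for fields known to be very smooth in the lags. The constants depend on $d$ and $k$. The estimator uses the class parameters and involves exponentially large nets.

Section 2 describes the problems and the estimator, and Section 3 lists the assumptions. Sections 4 and 5 give the results for densities and for kriging. Section 6 compares designs. All proofs are in Section 7.

## 2. METHODOLOGY

We observe one realization of a stationary field $\{Y(s):s\in\mathbb R^d\}$, with values in $[0,1]$, at $N$ sites.

### 2.1 The Joint Density and the Kriging Problem

Fix $k\ge2$ and $0<\delta\le 1/(4k)$, and let

$$\mathcal D=\{\mathbf s=(s_1,\dots,s_k)\in[0,1)^{dk}:\ \|s_i-s_j\|_\infty\ge\delta\text{ for }i\ne j\}.$$

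The separation is imposed because the joint densities of a continuous field degenerate as sites merge. Write $f(y;\mathbf s)$ for the density of $(Y(s_1),\dots,Y(s_k))$. The loss of an estimator is

$$\|\hat f-f\|_1=\int_{\mathcal D}\int_{[0,1]^k}|\hat f(y;\mathbf s)-f(y;\mathbf s)|\,dy\,d\mathbf s .$$

Indicator kriging (Journel 1983) concerns whether the field exceeds a threshold, here $1/2$, at an unsampled site. A rule is any measurable function $g(y_1,\dots,y_{k-1};\mathbf s)\in\{-1,1\}$. Its risk is

$$R(g)=\int_{\mathcal D}P\{g(Y(s_1),\dots,Y(s_{k-1});\mathbf s)\neq\operatorname{sign}(Y(s_k)-1/2)\}\,d\mathbf s .$$

For a fitted rule $\hat g$, the probability refers to an independent copy of the field.

### 2.2 The Effective Size of a Design

Divide $\mathbb R^d$ into cells $c+[0,1)^d$, $c\in\mathbb Z^d$, and let $N_c$ be the number of sites in cell $c$. For $0<\epsilon\le1$ define

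$$I(\epsilon)=\inf_{1\le r\le\epsilon^{-2}}\Big\{r\,\#\{c:N_c\ge r\}+\epsilon^2\sum_{c:\,N_c<r}N_c^2\Big\}. \tag{2.1}$$

This function is nondecreasing and satisfies $1\le I(\epsilon)\le N$. For $p\in\{k-1,k\}$ put

$$\epsilon_p=\inf\{\epsilon\in(0,1]:\ I(\epsilon)\ge\epsilon^{-2-p/\beta}\}. \tag{2.2}$$

To interpret (2.1), think of a field composed locally of $r$ waves, drawn from $\epsilon^{-2}$ possible frequencies. A densely sampled cell can reveal its $r$ waves and nothing more. A cell with fewer than $r$ sites gives only weak information from each pair of sites. The design must cope with every $r$.

### 2.3 The Estimator

Let $n=\lceil N^A\rceil$, with $A$ as in Section 3. Divide each cell into $n^d$ equal pixels indexed by $\Lambda=\{0,\dots,n-1\}^d$, regarded as a subset of $G=(\mathbb Z/2n\mathbb Z)^d$. For $i=1,\dots,k$, divide $[0,1]$ into $q_i$ equal bins indexed by $[q_i]=\{1,\dots,q_i\}$, and put $Q=q_1\cdots q_k$.

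Group the sites of each cell, in the order drawn, into disjoint $k$-tuples. Record the $i$th member of a tuple by its pixel and its bin, an element of $\mathcal X_i=\Lambda\times[q_i]$. Given the realized field (the field $\pi$ of Section 3), the records are independent. The $i$th has a law $P_{c,i}\in\mathcal P_i$, where $\mathcal P_i$ is the set of laws on $\mathcal X_i$ with uniform marginal on $\Lambda$.

For real arrays $\mu_i$ on $\mathcal X_i$, extended by zero to $G\times[q_i]$, define the autocorrelation

$$T(\mu_1,\dots,\mu_k)(t,y)=\sum_{z\in G}\prod_{i=1}^k\mu_i(z+t_i,y_i),\qquad t_k=0 .$$

It is an array on $\Omega=G^{k-1}\times\prod_i[q_i]$. Thus $T_c=T(P_{c,1},\dots,P_{c,k})$ is the law of the shape and the binned values of a random tuple in cell $c$. We first estimate $\Theta=ET_c$.

For a character $\chi$ of $G$ let $\hat\mu(\chi)=(\sum_z\mu(z,y)\chi(z))_y$, and put $[\mu]=\max_\chi|\hat\mu(\chi)|_2$, where $|\cdot|_2$ is the Euclidean norm. Let

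$$\mathcal C_j=\{c:N_c\ge k2^j\},\qquad V_j=\#\mathcal C_j .$$

For $c\in\mathcal C_j$, take the first $2^j$ tuples. For each $i$, choose by a fixed rule an element of $\mathcal P_i$ nearest in $[\cdot]$ to the empirical law of their $i$th members. Let $T_{c,j}$ be the autocorrelation of these $k$ elements, and put $T_{c,-1}=0$.

Given a target accuracy $\epsilon$, let $J$ be the least $j\ge0$ with

$$8\epsilon^2(k2^j)^2V_j\log_2N\ge I(\epsilon). \tag{2.3}$$

The estimator is

$$\hat\Theta=\sum_{j=0}^J\frac1{V_j}\sum_{c\in\mathcal C_j}(T_{c,j}-T_{c,j-1})+\Big(\hat T-\frac1{V_J}\sum_{c\in\mathcal C_J}T_{c,J}\Big), \tag{2.4}$$

where $\hat T$ is the estimator of Proposition 1 below, computed from $2^J$ tuples in each cell of $\mathcal C_J$. The telescoping sum is the device of multilevel Monte Carlo (Giles 2008). The last term recovers dependence too fine to be seen in any single cell. Section 7.4 converts $\hat\Theta$ into a density.

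## 3. ASSUMPTIONS AND NOTATION

Fix $\beta>0$, $A\ge2$ and $M>0$. Put $\bar\beta=\lfloor\beta\rfloor+1$. For a function on a unit cube let

$$\|g\|_{(\beta)}=\|g\|_1+\sup_{h\ne0}|h|^{-\beta}\|\Delta_h^{\bar\beta}g\|_1,$$

where the difference of order $\bar\beta$ is integrated over the set on which it is defined. This is the norm of the Besov space $B^\beta_{1,\infty}$, which contains the Hölder class of order $\beta$.

**Assumption (I)** (spatial process):

(i) There is a jointly measurable, strictly stationary field $\{\pi_s\}$ of random probability measures on $[0,1]$ such that, given $\pi$, the values $Y(s)$ at distinct sites are independent with laws $\pi_s$. Let $\mathcal B_c$ be generated by the variables $\int_B\pi_s(B')\,ds$, for Borel sets $B$ in cell $c$ and $B'\subset[0,1]$. Then $\sum_c\alpha(\mathcal B_0,\mathcal B_c)\le M$, where $\alpha$ is the strong mixing coefficient.

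(ii) The density $f(\cdot\,;\mathbf s)$ exists for $\mathbf s\in\mathcal D$, and $\int_{\mathcal D}\|f(\cdot\,;\mathbf s)\|_{(\beta)}\,d\mathbf s\le M$.

(iii) If $\mathbf s,\mathbf s'\in\mathcal D$ and $\|\mathbf s-\mathbf s'\|_\infty\le N^{-A}$, then $\int|f(y;\mathbf s)-f(y;\mathbf s')|\,dy\le M/N$.

**Assumption (II)** (sampling sites):

(i) The sites are distinct and independent of the field. The counts $N_c$ are nonrandom, and each is either $0$ or at least $k$.

(ii) The sites are mutually independent, and each is uniform in its cell.

Let $\mathcal F_N$ be the class of fields satisfying (I). In (I)(i), an ordinary measurable field corresponds to taking $\pi_s$ to be the point mass at $Y(s)$; the general form allows a nugget effect. Mixing is required only between pairs of cells. No density is assumed bounded.

Condition (I)(iii) is a bound on resolution. If $\mathbf s\mapsto f(\cdot\,;\mathbf s)\in L^1$ is Hölder with constant $M$ and any exponent $\eta>0$, it holds for all $N$ with $A=\max(2,1/\eta)$. The value of $A$ affects only constants.

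We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $d,k,\beta,\delta,A,M$, and $a\asymp b$ when $a\lesssim b\lesssim a$. Put $\ell=\log(3nQN)$. For an array, $\|\cdot\|_1$ is the sum of absolute values. For $a\in\mathbb R^\Omega$ put $\|a\|_2=|\Omega|^{1/2}|a|_2$, so that $\|a\|_1\le\|a\|_2$. The sub-Gaussian norm is denoted by $\|\cdot\|_{\psi_2}$.

## 4. MINIMAX RATE FOR THE JOINT DENSITY FUNCTION

**Theorem 1.** (a) Under Assumption (II), there is an estimator such that

$$\sup_{\mathcal F_N}E\|\hat f-f\|_1\lesssim\epsilon_k\log^4N .$$

(b) There is $M_0=M_0(d,k,\beta,\delta)$ such that, for $M\ge M_0$ and under Assumption (II)(i) alone,

$$\inf_{\hat f}\sup_{\mathcal F_N}E\|\hat f-f\|_1\gtrsim\epsilon_k .$$

Part (b) covers grids and all other deterministic arrangements. Once the cell counts are fixed, random placement is therefore optimal up to the logarithmic factor.

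Part (a) rests on two propositions. The first needs neither stationarity nor mixing.

**Proposition 1.** For $c=1,\dots,V$ let $P_{c,i}\in\mathcal P_i$ be arbitrary. Suppose we observe $m$ draws from each $P_{c,1}\otimes\cdots\otimes P_{c,k}$, all independent, with $Vm\le N$. There is an estimator $\hat T$ of $\bar T=V^{-1}\sum_cT_c$ such that

$$E\|\hat T-\bar T\|_1\lesssim\ell^4\Big(\frac Q{Vm}\Big)^{1/2}+\ell^{3/2}\Big(\frac Q{Vm^2}\Big)^{1/4}.$$

The array $\bar T$ has $(2n)^{d(k-1)}Q$ entries, yet $n$ enters the bound only through $\ell$.

**Proposition 2.** Suppose that (I)(i) and (II) hold, that $\epsilon\le k^{-1/2}$, and that $I(\epsilon)\gtrsim Q\epsilon^{-2}$. Then the index $J$ in (2.3) exists, and $E\|\hat\Theta-\Theta\|_1\lesssim\ell^4\epsilon$.

## 5. MINIMAX REGRET FOR NONPARAMETRIC KRIGING

**Theorem 2.** (a) Under Assumption (II), there is a fitted rule such that

$$\sup_{\mathcal F_N}\{ER(\hat g)-\inf_gR(g)\}\lesssim\epsilon_{k-1}\log^4N .$$

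(b) For $M\ge M_0$ and under Assumption (II)(i) alone,

$$\inf_{\hat g}\sup_{\mathcal F_N}\{ER(\hat g)-\inf_gR(g)\}\gtrsim\epsilon_{k-1}.$$

The benchmark knows the law of the field. It may depend in any way on the values and the positions of the $k-1$ neighbors.

## 6. ISSUES OF DESIGN SELECTION

**Corollary 1.** Let $p\in\{k-1,k\}$.

(a) Every design has $\epsilon_p\ge N^{-\beta/(2\beta+p)}$.

(b) If $V$ cells hold $m\ge k$ sites each, then

$$\epsilon_p=\max\{V^{-\beta/(2\beta+p)},\ (Vm^2)^{-\beta/(4\beta+p)}\}.$$

For bounded $m$ this is of order $N^{-\beta/(4\beta+p)}$. It is always at least $N^{-\beta/(3\beta+p)}$, and it has that order when $m\asymp N^{\beta/(3\beta+p)}$.

(c) If the $i$th of $V\ge2$ cells holds $k\lceil V/i\rceil$ sites, then $\epsilon_p\lesssim(N/\log N)^{-\beta/(2\beta+p)}$.

Part (b) gives a quantitative case for DEI sampling. Infill alone does not give uniform consistency, and expansion alone loses a power of $N$ against a suitable combination of the two.

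Part (c) shows that every design with equal counts loses a further power of $N$. With Zipf counts, the densities at all configurations in $\mathcal D$ are estimated, on average, almost as accurately as one density from $N$ independent replicates of its configuration.

For a field with a fixed finite number of values, $Q$ is a constant. Proposition 2 then gives the upper bounds $N^{-1/4}$, $N^{-1/3}$ and $N^{-1/2}$, up to logarithms, for bounded counts, equal counts of order $N^{1/3}$, and Zipf counts. These exponents are free of both $d$ and $k$.

## 7. PROOFS OF THE MAIN THEOREMS

We use the inequalities of Hoeffding, Bernstein, McDiarmid, Khintchine and Dudley, together with symmetrization and contraction, in their standard forms (Ledoux and Talagrand 1991; Boucheron, Lugosi, and Massart 2013). We also use the following facts.

(F1) *Dual Sudakov inequality* (Pajor and Tomczak-Jaegermann 1986). For a seminorm $|\cdot|$ on a Euclidean space and a standard Gaussian vector $g$, the Euclidean ball of radius $R$ is covered by $\exp\{C(R\,E|g|/\tau)^2\}$ seminorm balls of radius $\tau$.

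(F2) *Covariance inequality* (Dehling and Philipp 1982). Hilbert-valued variables $\xi,\xi'$ with norms at most $b$ satisfy $|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le Cb^2\alpha(\sigma(\xi),\sigma(\xi'))$, with $C$ absolute.

(F3) *Logarithmic Sobolev inequality* (Boucheron, Lugosi, and Massart 2013, Theorem 5.1). For $\theta$ uniform on a discrete cube, $\operatorname{Ent}(g^2)\le\frac12\sum_iE\{g(\theta)-g(\theta^{(i)})\}^2$, where $\theta^{(i)}$ has its $i$th sign reversed.

(F4) *Information bound* (Xu and Raginsky 2017). If $L(\theta,\sigma)$ is centered and sub-Gaussian with variance factor $v$ for each fixed $\sigma$, then $EL(\theta,\hat\sigma)\le\{2v\,\mathrm{MI}(\theta;\hat\sigma)\}^{1/2}$, where MI is mutual information.

### 7.1 The Size of the Set of Autocorrelations

For an array on $\mathcal X_i$ put

$$\|\mu\|_*=\Big\{n^d\sum_z\Big(\sum_y|\mu(z,y)|\Big)^2\Big\}^{1/2},$$

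and let $\mathcal W_i$ be the unit ball of this norm. We have $[\mu]\le\|\mu\|_1\le\|\mu\|_*$. The Cauchy–Schwarz inequality gives

$$\|gP\|_*\le\|g\|_{L^2(P)}\qquad(P\in\mathcal P_i). \tag{7.1}$$

In particular $\mathcal P_i\subset\mathcal W_i$.

Let $K$ be the convex hull of $\{T(\mu_1,\dots,\mu_k):\mu_i\in\mathcal W_i\}$, a compact symmetric set. For $u\in\mathbb R^\Omega$ put $|u|_K=\sup_{a\in K}\langle u,a\rangle$. Since $\|a\|_1\le1$ on $K$, we have $|u|_K\le\|u\|_\infty$.

**Lemma 1.** (a) If $\mu_i,\mu_i'\in\mathcal W_i$ for all $i$, then $\|T(\mu)\|_2\lesssim\sqrt Q$ and

$$\|T(\mu)-T(\mu')\|_2\lesssim\sqrt Q\sum_j[\mu_j-\mu_j'].$$

(b) Let $\bar\mu$ be the average of $m$ independent copies of a random array that is either zero or a signed unit point mass on $\mathcal X_i$. Then $E[\bar\mu-E\bar\mu]^2\lesssim\ell/m$.

*Proof.* For arbitrary arrays, Parseval's identity in $t$ gives

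$$\|T(\mu)\|_2^2=Q\sum_{\chi_1\cdots\chi_k=1}\prod_i|\hat\mu_i(\chi_i)|_2^2\le Q[\mu_j]^2\prod_{i\ne j}\sum_\chi|\hat\mu_i(\chi)|_2^2,$$

because any $k-1$ of the characters determine the remaining one. Moreover,

$$\sum_\chi|\hat\mu_i(\chi)|_2^2=|G|\sum_{z,y}\mu_i(z,y)^2\le2^d\|\mu_i\|_*^2 .$$

Part (a) follows by changing one argument at a time.

For (b), fix $\chi$. The Euclidean norm of the transform of $\bar\mu-E\bar\mu$ at $\chi$ has mean at most $m^{-1/2}$. It changes by at most $2/m$ when one summand changes. Apply McDiarmid's inequality and a union bound over the $|G|$ characters. □

**Lemma 2.** For $0<\tau\le1$, the cube $\mathcal U=[-1,1]^\Omega$ contains a $\tau$-net for $|\cdot|_K$ whose log-cardinality is $\lesssim Q\ell^4/\tau^2$.

*Proof.* We combine Maurey's empirical method with Dudley's bound, as in Rudelson and Vershynin (2008) and Boedihardjo (2024).

Each $\mu\in\mathcal W_i$ is the mean of a random array of the kind in Lemma 1(b). It is therefore within $C\sqrt{\ell/m}$, in $[\cdot]$, of one of at most $(2n^dq_i+1)^m$ averages. Hence, for $0<\eta\le1$, the set $\mathcal W_i$ contains an $\eta$-net of log-cardinality $\lesssim\ell^2/\eta^2$. By Lemma 1(a), the generators of $K$ have a $C\sqrt Q\,\eta$-net in $\|\cdot\|_2$ with the same bound, and their diameter is $\lesssim\sqrt Q$.

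Let $g$ be standard Gaussian in $\mathbb R^\Omega$. The process $|\Omega|^{1/2}\langle g,a\rangle$ has canonical metric $\|\cdot\|_2$. Chain down to $\eta_0=|\Omega|^{-1/2}$ and bound the remainder by Cauchy–Schwarz. This gives

$$|\Omega|^{1/2}E|g|_K\lesssim\sqrt Q\,\ell\Big(1+\int_{\eta_0}^1\frac{d\eta}\eta\Big)+\sqrt Q\,\eta_0E|g|_2\lesssim\sqrt Q\,\ell^2 .$$

The cube lies in the Euclidean ball of radius $|\Omega|^{1/2}$. Apply (F1) with radius $\tau/2$, and move the centers into the cube. □

### 7.2 Estimating a Linear Functional Within a Cell

The natural estimator of $\langle u,T_c\rangle$ is a U-statistic. Its tails are too heavy for a union bound over the nets of Lemma 2, so we modify it.

**Lemma 3.** Let $\|u\|_\infty\le2$ and $|u|_K\le\kappa\le2$. Suppose we observe $m\le N$ independent draws from $P_1\otimes\cdots\otimes P_k$, with unknown $P_i\in\mathcal P_i$. Put

$$a=\langle u,T(P_1,\dots,P_k)\rangle,\qquad\sigma=\kappa m^{-1/2}+m^{-1}.$$

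There is an estimator $\hat a$ with $\|\hat a-a\|_{\psi_2}\lesssim\ell\sigma$ and $|E\hat a-a|\lesssim1/N$.

*Proof.* Write $u(\mu_1,\dots,\mu_k)=\langle u,T(\mu_1,\dots,\mu_k)\rangle$. This form is multilinear, and it is bounded by 2 on probability arrays. By (7.1),

$$|u(g_1P_1,\dots,g_kP_k)|\le\kappa\prod_i\|g_i\|_{L^2(P_i)}. \tag{7.2}$$

*Step 1: the U-statistic.* Let $\bar P_i$ be the empirical laws, and put $e_i=\bar P_i-P_i$ and $U=u(\bar P_1,\dots,\bar P_k)$. Then $EU=a$. Telescoping twice gives

$$U-a=\sum_iu(P_1,\dots,e_i,\dots,P_k)+\sum_{j<i}u(\bar P_1,\dots,\bar P_{j-1},e_j,P_{j+1},\dots,P_{i-1},e_i,P_{i+1},\dots,P_k).$$

Each term of the first sum is a centered mean of $m$ bounded variables, whose variance is at most $\kappa^2$ by (7.2).

Each term of the second sum has the form $\int h\,de_i$, where the random function $h$ on $\mathcal X_i$ is independent of $e_i$. Given $\bar P_1,\dots,\bar P_{j-1}$, each value of $h$ is a centered mean of $m$ independent variables bounded by 2. Its second moment is thus at most $4/m$. It follows that

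$$\{E(U-a)^2\}^{1/2}\lesssim\kappa m^{-1/2}+m^{-1}. \tag{7.3}$$

Hoeffding's inequality and a union bound over $\mathcal X_i$ give $\|h\|_\infty\lesssim\sqrt{\ell/m}$ outside an event of probability $1/N$. Apply Hoeffding's inequality again to $e_i$, and Bernstein's inequality to the first sum. We obtain

$$P(|U-a|>C\ell\sigma)\lesssim1/N. \tag{7.4}$$

*Step 2: stability under deletion of blocks.* For an integer $1\le x\le m$, form $x$ disjoint blocks of $b=\lfloor m/x\rfloor$ draws. For a nonempty $S\subset[x]$ let $U(S)$ be the U-statistic computed from the blocks in $S$. We claim that

$$E\max_{|S|\ge x/2}|U(S)-a|\lesssim\sigma\sqrt x. \tag{7.5}$$

This is a sampling bound for a cut norm, in the spirit of Rudelson and Vershynin (2007).

Let $B_i$ be the empirical law of the $i$th coordinates in one block, and let $\rho_i$ be its distribution. Let $\bar\rho_i$ be the empirical distribution of its $x$ observed copies. Put $v(B_1,\dots,B_k)=u(B_1,\dots,B_k)-a$ and

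$$\Gamma(\rho_1,\dots,\rho_k)=\sup_{|w_i|\le1}\Big|\int v\prod_iw_i(B_i)\,d\rho_i\Big|.$$

The maximum in (7.5) is at most $2^k\Gamma(\bar\rho_1,\dots,\bar\rho_k)$.

We first bound the population value. If $|w_i|\le1$, then $E\{w_i(B_i)B_i\}=(Ew_i+g_i)P_i$ for some function $g_i$. For every function $h$,

$$\Big|\int hg_i\,dP_i\Big|=\Big|\operatorname{cov}\Big(w_i,\int h\,dB_i\Big)\Big|\le b^{-1/2}\|h\|_{L^2(P_i)}.$$

Hence $\|g_i\|_{L^2(P_i)}\le b^{-1/2}$. On expanding the multilinear form, the term containing no $g_i$ cancels against $a\prod_iEw_i$. By (7.2), $\Gamma(\rho_1,\dots,\rho_k)\le2^k\kappa b^{-1/2}$.

Next replace $\rho_i$ by $\bar\rho_i$, holding the other measures fixed, with product $\rho_{-i}$. Maximizing over $w_i$ shows that

$$\Gamma=\sup_w\int|h_w|\,d\rho_i,\qquad h_w=\int v\prod_{j\ne i}w_j\,d\rho_{-i}.$$

Let $\zeta_l$ be independent random signs. By symmetrization and contraction, the expected increase in $\Gamma$ is at most

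$$2E\sup_w\frac1x\sum_l\zeta_lh_w(B_{i,l})\le2E\int\Big|\frac1x\sum_l\zeta_lv(B_{i,l},\cdot)\Big|\,d\rho_{-i}\le2x^{-1/2}\|v\|_{L^2(\rho_i\otimes\rho_{-i})}.$$

Make the $k$ replacements in turn. Independence, Jensen's inequality and (7.3) with $b$ in place of $m$ give

$$E\Gamma(\bar\rho_1,\dots,\bar\rho_k)\lesssim\kappa b^{-1/2}+x^{-1/2}b^{-1}\lesssim\sigma\sqrt x .$$

This proves (7.5).

*Step 3: a sub-Gaussian estimator.* We use the idea of resilience (Steinhardt, Charikar, and Valiant 2018), and combine confidence levels as in Devroye et al. (2016).

By (7.5) there is $C_1$ such that the event

$$\mathcal E=\{|U(S)-a|\le C_1\sigma\sqrt x\text{ for all }|S|\ge x/2\}$$

has probability at least $1/2$. Apply McDiarmid's inequality to the Hamming distance from $\mathcal E$, counted in blocks. With probability at least $1-2e^{-x/16}$, the sample agrees with a member of $\mathcal E$ on at least $3x/4$ blocks.

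Call a number $a'$ *$x$-plausible* if there is $S_0\subset[x]$ with $|S_0|\ge3x/4$ such that

$$|U(S)-a'|\le C_1\sigma\sqrt x\quad\text{for all }S\subset S_0\text{ with }|S|\ge x/2 .$$

The true $a$ is $x$-plausible with probability at least $1-2e^{-x/16}$. Two $x$-plausible numbers differ by at most $2C_1\sigma\sqrt x$, as is seen by intersecting their sets $S_0$.

Take the least $x\le m+1$ for which some number in $[-\kappa,\kappa]$ is $x'$-plausible for all $x\le x'\le m$, and let $\tilde a$ be such a number. Since $|a|\le\kappa$, a union bound over $x'$ gives

$$P(|\tilde a-a|>2C_1\sigma\sqrt x)\lesssim e^{-x/16}\qquad(1\le x\le m).$$

Also $|\tilde a-a|\le2\kappa\le2\sigma\sqrt m$ always. Therefore $\|\tilde a-a\|_{\psi_2}\lesssim\sigma$.

*Step 4: removing the bias.* Let $\hat a$ be the point of $[\tilde a-C_2\ell\sigma,\tilde a+C_2\ell\sigma]$ nearest to $U$. Then $\|\hat a-a\|_{\psi_2}\lesssim\ell\sigma$. For $C_2$ large, (7.4) and Step 3 give $P(\hat a\ne U)\lesssim1/N$. Since $|\hat a-U|\le4$ and $EU=a$, the bias bound follows. □

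### 7.3 Proofs of the Propositions

*Proof of Proposition 1.* We chain robust estimators, as in Bartl and Mendelson (2025), and finish with a minimum distance step (Yatracos 1985).

Let $\mathcal U_0=\{0\}$, and for $j\ge1$ let $\mathcal U_j$ be the $2^{-j}$-net of Lemma 2. Give each $u\in\mathcal U_j$ a parent $u'\in\mathcal U_{j-1}$ with $|u-u'|_K\le2^{1-j}$. Apply Lemma 3 to $u-u'$ in each cell, with $\sigma_j=2^{1-j}m^{-1/2}+m^{-1}$, and average over the cells.

The result estimates $\langle u-u',\bar T\rangle$. Its error has sub-Gaussian norm $\lesssim\ell\sigma_jV^{-1/2}$, because the cells are independent and the bias is $\lesssim1/N\le\sigma_jV^{-1/2}$. The expected maximal error at level $j$ is thus

$$\lesssim\ell\sigma_jV^{-1/2}\cdot\sqrt Q\,\ell^22^j\lesssim\ell^3\sqrt{Q/V}\,(m^{-1/2}+2^j/m).$$

For $u\in\mathcal U_L$, let $\hat a(u)$ be the sum of these estimates along its chain of parents. Then $\Delta=\max_{u\in\mathcal U_L}|\hat a(u)-\langle u,\bar T\rangle|$ satisfies

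$$E\Delta\lesssim\ell^3\sqrt{Q/V}\,(Lm^{-1/2}+2^L/m).$$

Let $\hat T$ minimize $\max_{u\in\mathcal U_L}|\hat a(u)-\langle u,\cdot\rangle|$ over $K$. Both $\hat T$ and $\bar T$ lie in $K$, so

$$\|\hat T-\bar T\|_1=\sup_{u\in\mathcal U}\langle u,\hat T-\bar T\rangle\le2\Delta+2^{1-L}.$$

Choose $2^{-L}\asymp\ell^{3/2}\{Q/(Vm^2)\}^{1/4}$; if this quantity exceeds 1, the proposition is trivial. Since $L\lesssim\ell$, the result follows. □

*Proof of Proposition 2.* Suppose that $k2^j\le\epsilon^{-2}$ and that (2.3) fails at all indices below $j$. At most $\log_2N$ of the $V_i$ are nonzero, so

$$\epsilon^2\sum_{N_c<k2^j}N_c^2\le\sum_{i<j}4\epsilon^2(k2^i)^2V_i\le I(\epsilon)/2 .$$

Taking $r=k2^j$ in (2.1) gives $k2^jV_j\ge I(\epsilon)/2$. If $j$ is the largest index with $k2^j\le\epsilon^{-2}$, this inequality implies (2.3). Hence $J$ exists, $J\le\log_2N$, and

$$2^jV_j\gtrsim Q\epsilon^{-2}\quad(0\le j\le J),\qquad4^JV_J\gtrsim Q\epsilon^{-4}/\ell. \tag{7.6}$$

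Apply Proposition 1 conditionally on $\pi$, with $V=V_J$ and $m=2^J$. By (7.6), $E\|\hat T-\bar T\|_1\lesssim\ell^4\epsilon$.

By stationarity, $ET_{c,j}$ does not depend on $c$. The expectations in (2.4) therefore telescope, and $\hat\Theta-\Theta-(\hat T-\bar T)$ is a sum of $J+2$ terms of the form

$$V_j^{-1}\sum_{c\in\mathcal C_j}(\xi_c-E\xi_c).$$

Here $\xi_c=T_{c,j}-T_{c,j-1}$ for $0\le j\le J$, and in the last term $j=J$ and $\xi_c=T_c-T_{c,J}$.

The nearest point used in $T_{c,j}$ is at most twice as far from $P_{c,i}$ as the empirical law is. Lemma 1 thus gives $E(\|\xi_c\|_2^2\mid\pi)\le b_j^2$, with $b_j^2=CQ\ell2^{-j}$. The variables $\xi_c-E(\xi_c\mid\pi)$ are conditionally independent. The variable $E(\xi_c\mid\pi)$ is $\mathcal B_c$-measurable and has norm at most $b_j$.

By (F2), (I)(i) and (7.6), each of the $J+2$ terms has mean squared norm $\lesssim b_j^2/V_j\lesssim\ell\epsilon^2$. Their total contribution is $\lesssim\ell^{3/2}\epsilon$. □

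### 7.4 Upper Bounds for Sections 4 and 5

Take $p=k$ for Theorem 1 and $p=k-1$ for Theorem 2, and put $\epsilon=2\epsilon_p$. If $\epsilon>k^{-1/2}$, the bounds are trivial. Otherwise $N\ge I(\epsilon)\ge\epsilon^{-2-p/\beta}$.

Let $q$ be the least multiple of $\bar\beta$ with $q\ge\epsilon^{-1/\beta}$. Set $q_1=\dots=q_p=q$, and set $q_k=2$ if $p=k-1$. Then $Q\asymp\epsilon^{-p/\beta}$ and $\ell\asymp\log N$, and Proposition 2 applies.

For $\mathbf z\in\Lambda^k$ put $\Phi(\mathbf z,y)=E\prod_iP_{0,i}(z_i,y_i)$. By stationarity this depends on $\mathbf z$ only through the differences $t_i=z_i-z_k$. These are determined by their residues in $G$. Hence $\Phi(\mathbf z,y)$ equals $\Theta(t,y)$ divided by the number of $\mathbf z\in\Lambda^k$ with differences $t$. Define $\hat\Phi$ from $\hat\Theta$ in the same way. Then $\|\hat\Phi-\Phi\|_1\le\|\hat\Theta-\Theta\|_1$.

Let $\Psi(\mathbf s)$ be the vector of bin probabilities of $(Y(s_1),\dots,Y(s_k))$, and let $\mathbf z(\mathbf s)$ index the product of pixels containing $\mathbf s$. The vector $n^{dk}\Phi(\mathbf z,\cdot)$ is the average of $\Psi$ over that product. On products contained in $\mathcal D$ we use (I)(iii). Those meeting both $\mathcal D$ and its complement have total volume $O(1/n)$. Therefore

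$$E\int_{\mathcal D}\|n^{dk}\hat\Phi(\mathbf z(\mathbf s),\cdot)-\Psi(\mathbf s)\|_1\,d\mathbf s\lesssim\ell^4\epsilon+1/N\lesssim\ell^4\epsilon. \tag{7.7}$$

Group the bins of $[0,1]^p$ into cubes of $\bar\beta^p$ bins. On each cube there is a unique polynomial, of degree below $\bar\beta$ in each variable, with prescribed bin integrals. Indeed, in one variable a polynomial with vanishing bin integrals has $\bar\beta$ zeros, and the general case follows by tensor products.

By scaling, this reconstruction is bounded from $\ell^1$ to $L^1$, uniformly in $q$. It also reproduces piecewise polynomials. Applied to the bin integrals of $g$, it therefore has error at most a constant times the best piecewise polynomial error. By Whitney's inequality, the latter is $\lesssim q^{-\beta}\|g\|_{(\beta)}$ (DeVore and Popov 1988).

Apply the reconstruction to $n^{dk}\hat\Phi(\mathbf z(\mathbf s),\cdot)$. For $p=k$, (7.7) and (I)(ii) prove Theorem 1(a).

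For $p=k-1$, the same argument estimates

$$D(y_1,\dots,y_{k-1};\mathbf s)=\int\operatorname{sign}(y_k-1/2)f(y;\mathbf s)\,dy_k$$

with $E\|\hat D-D\|_1\lesssim\ell^4\epsilon$. The regret of a rule $g$ is $\int|D|\,1\{gD<0\}$. For $\hat g=\operatorname{sign}\hat D$ this is at most $\|\hat D-D\|_1$, which proves Theorem 2(a). □

### 7.5 Lower Bounds for Sections 4 and 5

Condition on the sites. Take $p=k$ or $p=k-1$ as before, and put $\epsilon=\epsilon_p/2$. By (2.2) there is $r\in[1,\epsilon^{-2}]$ with

$$I_r:=r\,\#\{c:N_c\ge r\}+\epsilon^2\sum_{N_c<r}N_c^2<\epsilon^{-2-p/\beta}.$$

Let $B\ge2$ be a constant to be chosen last. Until then, implied constants do not depend on $B$, $A$ or $M$. Put

$$\nu=\lceil B\epsilon^{-2}\rceil,\qquad q=\lceil\epsilon^{-1/\beta}\rceil,\qquad Q=q^p,\qquad\lambda=r/\nu\le1/2.$$

Then $I_r\le Q\nu/B$ and $\nu\lesssim BN$.

*Step 1: the fields.* Split each half of $[0,1]$ into $k+1$ equal intervals. Code a value as $(\xi,i,z)$, where $\xi=\pm1$ indicates the upper or lower half, the *label* $i\in\{0,\dots,k\}$ indicates the interval, and $z\in[0,1]$ is the relative position in it.

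Fix a smooth density $\varphi$ on $[0,1]$ that vanishes near the endpoints and equals 1 on $[1/4,3/4]$. Divide $[1/4,3/4]^p$ into $Q$ equal cubes, indexed by $b$. Let $\psi_b$ be a rescaled copy, supported inside cube $b$, of a fixed nonzero smooth function with values in $[0,1]$. The parameter is $\theta=(\theta_{b,\omega})\in\{-1,1\}^{Q\nu}$, where $1\le\omega\le\nu$.

From a Poisson process of unit intensity, retain the points $x$ having no other point within sup-distance 2. Each retained point carries a *patch*, made of the regions $x+R_i$, where

$$R_i=(2(i-1)\delta,0,\dots,0)+[0,\delta)^d,\qquad1\le i\le k.$$

Every translate of $[0,1)^d$ meets at most one patch. Independently for each patch, draw the following variables:

- $Z_1,\dots,Z_k$ with density $\varphi$, Bernoulli$(\lambda)$ variables $\eta_\omega$, and uniform phases $U_\omega$, all independent;
- given these, independent signs $\sigma_\omega$ with means $\sum_b\theta_{b,\omega}\psi_b(Z_1,\dots,Z_p)$.

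Let $a=a_0r^{-1/2}$, where $a_0\le1$ is a small absolute constant. Writing $s^{(1)}$ for the first coordinate, define

$$X(s)=a\sum_\omega\eta_\omega\cos\{2\pi\omega(s-x)^{(1)}+U_\omega\}\qquad(s\in x+R_1).$$

Define $X$ on $x+R_k$ by the same formula with $\eta_\omega\sigma_\omega$ in place of $\eta_\omega$.

A site in $x+R_i$ has label $i$ and position $z=Z_i$. If $i\in\{1,k\}$, its sign has conditional mean $\sin W(s)$, where $W(s)$ is $X(s)$ plus a standard normal variable drawn afresh at the site. All other signs are independent and fair. A site outside the patches has label 0 and a fresh $z$ with density $\varphi$.

This field is stationary and has a range of dependence bounded by an absolute constant. Hence (I)(i) holds for large $M$.

*Step 2: the correlation of the signs.* Given $Z=(Z_1,\dots,Z_k)$, each single sign has mean zero, because $X$ is symmetric. Consider a site $s$ in region 1 and a site $s'$ in region $k$, with first coordinates differing by $t$. The conditional mean of the product of their signs is

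$$\varrho_\theta(Z,t)=\frac1{2e}E\big(\cos\{X(s)-X(s')\}-\cos\{X(s)+X(s')\}\mid Z\big).$$

Put $j(v)=E\cos\{a\cos(v+U)-a\cos U\}$ for a uniform phase $U$, and define

$$e_0(v)=1-\lambda+\lambda\frac{j(v)+j(v+\pi)}2,\qquad\gamma(v)=\lambda\frac{j(v)-j(v+\pi)}{2e_0(v)}.$$

Write $\gamma_\omega(t)=\gamma(2\pi\omega t)$ and $\bar e(t)=\prod_\omega e_0(2\pi\omega t)$. The frequencies contribute independent symmetric summands, so the characteristic functions factor. If $(z_1,\dots,z_p)$ lies in cube $b$, we get

$$\varrho_\theta(z,t)=e^{-1}\bar e(t)F(\psi_b(z)),\qquad F(\zeta)=\frac12\Big\{\prod_\omega(1+\zeta\theta_{b,\omega}\gamma_\omega(t))-\prod_\omega(1-\zeta\theta_{b,\omega}\gamma_\omega(t))\Big\}. \tag{7.8}$$

Outside the cubes, $\varrho_\theta=0$.

Taylor expansion gives $j(v)=1-a^2(1-\cos v)/2+O(a^4)$ in $C^2$. Since $\lambda a^2=a_0^2/\nu$,

$$\gamma(v)=\frac{a_0^2}{2\nu}\{\cos v+O(a_0^2)\}\quad\text{in }C^2 .$$

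The function $\cos^2v+\cos^22v$ is bounded away from zero. Pairing $\omega$ with $2\omega$ therefore gives $\sum_\omega\cos^2\omega v\gtrsim\nu$. We can thus fix $a_0$ so small that, for all $t$,

$$\tfrac12\le\bar e(t)\le1,\qquad|\gamma_\omega(t)|\le\frac1{4\nu},\qquad\sum_\omega\gamma_\omega(t)^2\gtrsim\frac1\nu. \tag{7.9}$$

Since $\gamma(v+\pi)=-\gamma(v)$, the function $\gamma$ has mean zero. Its Fourier coefficients have absolute sum $\lesssim1/\nu$. Apply Parseval's identity to each harmonic and then the triangle inequality. For all real vectors $(v_\omega)$ this gives

$$\Big\|\sum_\omega v_\omega\gamma_\omega\Big\|_{L^2[0,1]}\lesssim|v|_2/\nu. \tag{7.10}$$

Finally, put $S_b(t)=\sum_\omega\theta_{b,\omega}\gamma_\omega(t)$. Taking logarithms of the products in (7.8) gives

$$F(\zeta)=\sinh\{\zeta S_b(t)\}+O(1/\nu)\qquad(\zeta\in\mathbb C,\ |\zeta|\le2). \tag{7.11}$$

*Step 3: membership in $\mathcal F_N$.* A configuration in $\mathcal D$ has at most one site in each region. Given the patch positions, its density is a product of fixed smooth factors, unless sites $i$ and $i'$ fall in regions 1 and $k$. In that case there is a further factor $1+\xi_i\xi_{i'}\varrho_\theta$, integrated over those $Z_j$ whose regions hold no site. Such integration does not increase the Besov norm.

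By (7.11) and Cauchy's estimates, $F$ and its first $\bar\beta$ derivatives are $\lesssim|S_b(t)|+1/\nu$ on $[0,1]$. Also $F(0)=0$. Put $\bar S(t)=Q^{-1}\sum_b|S_b(t)|+1/\nu$. The derivatives of $\varrho_\theta(\cdot,t)$ of order $i\le\bar\beta$ then have $L^1$ norm $\lesssim q^i\bar S(t)$. Hence

$$\|\Delta_h^{\bar\beta}\varrho_\theta(\cdot,t)\|_1\lesssim\min\{1,(q|h|)^{\bar\beta}\}\bar S(t)\le(q|h|)^\beta\bar S(t).$$

By (7.10), $\int_0^1\bar S(t)\,dt\lesssim\nu^{-1/2}$ for every $\theta$. Since $q^\beta\nu^{-1/2}\lesssim1$, condition (I)(ii) holds for large $M$.

Now move the sites by at most $\Delta$. The probability that some site enters or leaves a region is $\lesssim\Delta$. Moreover, $|\partial\varrho_\theta/\partial t|\lesssim\sum_\omega\omega/\nu\lesssim\nu$. The density therefore changes in $L^1$ by $\lesssim\nu\Delta\lesssim BN\Delta$. Since $A\ge2$, condition (I)(iii) holds once $M\ge CB$.

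*Step 4: the information in the data.* Let $\theta$ and $\theta'$ differ only at $(b,\omega)$. We bound the squared Hellinger distance $H^2=\int(\sqrt{dP_\theta}-\sqrt{dP_{\theta'}})^2$ between the laws of the data.

Reveal the patch positions, all the $Z_i$, and all variables attached to the other frequencies. These have the same joint law under $\theta$ and $\theta'$. Reveal also $W(s)$ at the sites in regions 1 and $k$. The data are a parameter-free randomization of the revealed variables, so this can only increase $H^2$.

The patches are conditionally independent, and $H^2$ is subadditive over products. A patch contributes only if $(Z_1,\dots,Z_p)$ lies in cube $b$, which has probability at most $1/Q$.

Consider such a patch, with $n'$ sites in regions 1 and $k$. Subtract the revealed waves from the vector of the $W(s)$. What remains has density $1-\lambda+\lambda L$ with respect to the standard normal law. Here $L$ is the likelihood ratio of a normal mixture whose random mean $\mu$ is symmetric and satisfies $|\mu|_2^2\le n'/r$. With $\mu'$ an independent copy of $\mu$,

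$$\|L-1\|_{L^2}^2=E\cosh\langle\mu,\mu'\rangle-1\le\cosh(n'/r)-1 .$$

The same holds for the ratio $L'$ under $\theta'$. Both densities are at least $1/2$, and their $L^1$ distance is at most $2\lambda$. The patch therefore contributes at most

$$\min\big\{2\lambda,\ 2\lambda^2(\cosh(n'/r)-1)\big\}.$$

Let $c$ be the most populated cell that the patch meets, so that $n'\le2^dN_c$. The contribution is at most $2r/\nu$ if $N_c\ge r$. If $N_c<r$, it is $\lesssim N_c^2/\nu^2\le\epsilon^2N_c^2/\nu$. Each cell meets at most one patch, and so $H^2\lesssim I_r/(Q\nu)$.

Now let $\theta$ be uniform. Apply (F3) to the square root of the likelihood and integrate over the data. Summing over the $Q\nu$ coordinates gives

$$\mathrm{MI}(\theta;\text{data})\lesssim I_r\le Q\nu/B. \tag{7.12}$$

*Step 5: the risk.* Let $w(\mathbf s)$ be the probability that some patch has $s_i\in x+R_i$ for every $i$. Considering $x\in[0,1/2)^d$ shows that $\int_{\mathcal D}w\gtrsim1$. On $[0,1]^p\times\mathcal D$ define

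$$d\mathsf m=w(\mathbf s)\prod_{i\le p}\varphi(z_i)\,dz\,d\mathbf s,\qquad t=s_k^{(1)}-s_1^{(1)}.$$

Suppose $p=k$. On the event that the labels are $1,\dots,k$ in order, the density of $(\xi_i,z_i)_{i\le k}$ is

$$2^{-k}w(\mathbf s)\prod_i\varphi(z_i)\,\{1+\xi_1\xi_k\varrho_\theta(z,t)\}.$$

Let $\hat\sigma(z,\mathbf s)$ be the sign of $\sum_\xi\xi_1\xi_k\hat f$ at these labels. Then

$$\|\hat f-f\|_1\ge\frac12\int(|\varrho_\theta|-\hat\sigma\varrho_\theta)\,d\mathsf m. \tag{7.13}$$

Suppose $p=k-1$. When the first $k-1$ labels are $1,\dots,k-1$, the last site is either in region $k$ or outside the patches. In the latter case its sign is independent and fair. In the coded coordinates, therefore,

$$D=2^{1-k}w(\mathbf s)\prod_{i<k}\varphi(z_i)\,\xi_1\varrho_\theta(z,t).$$

The regret is at least the average, over $\xi_1,\dots,\xi_{k-1}$, of the right side of (7.13) with $\hat\sigma=\xi_1\hat g$.

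It remains to bound the right side of (7.13) for an arbitrary data-dependent sign function $\hat\sigma$. Put $G_\theta=\sum_b\psi_b(z)S_b(t)$. By (7.8), (7.9) and (7.11),

$$|\varrho_\theta|-\hat\sigma\varrho_\theta\ge\frac1{2e}(|G_\theta|-\hat\sigma G_\theta)-\frac C\nu .$$

Khintchine's inequality and (7.9) give $E\int|G_\theta|\,d\mathsf m\gtrsim\nu^{-1/2}$.

For a fixed sign function $\sigma$, integrating out everything but $t$ gives

$$\int\sigma G_\theta\,d\mathsf m=\sum_{b,\omega}\theta_{b,\omega}\int_0^1h_b(t)\gamma_\omega(t)\,dt,\qquad\|h_b\|_\infty\lesssim1/Q .$$

By (7.10) and duality, the squares of the coefficients of the $\theta_{b,\omega}$ sum to $\lesssim1/(Q\nu^2)$. Hence (F4) and (7.12) give

$$E\int\hat\sigma G_\theta\,d\mathsf m\lesssim(B\nu)^{-1/2}.$$

Since $\nu\ge B$, the Bayes risk in both problems is at least $\nu^{-1/2}(C^{-1}-CB^{-1/2})$. Choose $B$ large, and then choose $M_0$ as required in Steps 1 and 3. As $\nu^{-1/2}\asymp\epsilon_p$, this proves Theorems 1(b) and 2(b). □

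### 7.6 Proof for Section 6

Part (a) of Corollary 1 follows from $I(\epsilon)\le N$.

In (b), formula (2.1) gives $I(\epsilon)=V\min(1,\epsilon^2m^2)$, and solving (2.2) gives the stated value of $\epsilon_p$. Since $I(\epsilon)\le\epsilon N$, we have $\epsilon_p\ge N^{-\beta/(3\beta+p)}$. The remaining claims follow by substitution.

In (c), at least $\lfloor V/r\rfloor\ge V/(2r)$ cells have $N_c\ge r$ whenever $1\le r\le V$. Thus $I(\epsilon)\ge V/2$ when $\epsilon^{-2}\le V$, and $\epsilon_p\le(V/2)^{-\beta/(2\beta+p)}$. Finally, $N\asymp V\log V$. □

## REFERENCES

Bartl, D., and Mendelson, S. (2025), "Uniform Mean Estimation via Generic Chaining," arXiv preprint.

Bevilacqua, M., and Araya, H. (2026), "Kriging Beyond Gaussianity: Fixed-Domain Asymptotic Optimality," arXiv:2610.24115.

Boedihardjo, M. T. (2024), "Injective Norm of Random Tensors With Independent Entries," arXiv:2412.21193.

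Boucheron, S., Lugosi, G., and Massart, P. (2013), *Concentration Inequalities*, Oxford: Oxford University Press.

Dehling, H., and Philipp, W. (1982), "Almost Sure Invariance Principles for Weakly Dependent Vector-Valued Random Variables," *The Annals of Probability*, 10, 689–701.

Dette, H., and Hu, Q. (2026), "Mean Estimation in Spatial Functional Data," arXiv:2610.31949.

DeVore, R. A., and Popov, V. A. (1988), "Interpolation of Besov Spaces," *Transactions of the American Mathematical Society*, 305, 397–414.

Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016), "Sub-Gaussian Mean Estimators," *The Annals of Statistics*, 44, 2695–2725.

Eldar, Y. C., Li, J., Musco, C., and Musco, C. (2020), "Sample Efficient Toeplitz Covariance Estimation," in *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*; arXiv:1905.05643.

Giles, M. B. (2008), "Multilevel Monte Carlo Path Simulation," *Operations Research*, 56, 607–617.

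Hall, P., and Patil, P. (1994), "Properties of Nonparametric Estimators of Autocovariance for Stationary Random Fields," *Probability Theory and Related Fields*, 99, 399–424.

Journel, A. G. (1983), "Nonparametric Estimation of Spatial Distributions," *Mathematical Geology*, 15, 445–468.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Lu, Z., Lundervold, A., Tjøstheim, D., and Yao, Q. (2007), "Exploring Spatial Nonlinearity Using Additive Approximation," *Bernoulli*, 13, 447–472.

Lu, Z., and Tjøstheim, D. (2014), "Nonparametric Estimation of Probability Density Functions for Irregularly Observed Spatial Data," *Journal of the American Statistical Association*, 109, 1546–1564.

Pajor, A., and Tomczak-Jaegermann, N. (1986), "Subspaces of Small Codimension of Finite-Dimensional Banach Spaces," *Proceedings of the American Mathematical Society*, 97, 637–642.

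Rudelson, M., and Vershynin, R. (2007), "Sampling From Large Matrices: An Approach Through Geometric Functional Analysis," *Journal of the ACM*, 54, Article 21.

——— (2008), "On Sparse Reconstruction From Fourier and Gaussian Measurements," *Communications on Pure and Applied Mathematics*, 61, 1025–1045.

Siviero, E., Chautru, E., and Clémençon, S. (2022), "A Statistical Learning View of Simple Kriging," arXiv:2202.07365.

Steinhardt, J., Charikar, M., and Valiant, G. (2018), "Resilience: A Criterion for Learning in the Presence of Arbitrary Outliers," in *Innovations in Theoretical Computer Science*.

Terada, Y., and Yara, A. (2026), "A Theory of Nonparametric Covariance Function Estimation for Discretely Observed Data," arXiv:2603.23302.

Xu, A., and Raginsky, M. (2017), "Information-Theoretic Analysis of Generalization Capability of Learning Algorithms," in *Advances in Neural Information Processing Systems*, 30.

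Yatracos, Y. G. (1985), "Rates of Convergence of Minimum Distance Estimators and Kolmogorov's Entropy," *The Annals of Statistics*, 13, 768–774.

Zhang, X., and Wang, J.-L. (2016), "From Sparse to Dense Functional Data and Beyond," *The Annals of Statistics*, 44, 2281–2321.
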